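\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand\RR{\mathbb R}
\newcommand\CC{\mathbb C}
\newcommand\ZZ{\mathbb Z}
\newcommand\TT{\mathbb T}
\newcommand\EE{\mathbb E}
\newcommand\PP{\mathbb P}
\newcommand\cN{\mathcal N}
\newcommand\AS{\mathcal A}
\newcommand\cE{\mathcal E}
\newcommand\ee{\mathrm e}
\newcommand\ii{\mathrm i}
\newcommand\one{\mathbf 1}
\newcommand\osc{\operatorname{osc}}
\newcommand\dist{\operatorname{dist}}
\newcommand\LWE{\operatorname{LWE}}

\title{Anti-symmetrizing a random neural network layer on a lattice\\ is as hard as learning with errors}
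\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Explicit antisymmetrization turns a neural network into a fermionic wave function at the price of a signed sum with $n!$ terms. For particles in the continuum, Abrahamsen and Lin showed that a rough activation function such as ReLU controls the cancellations in this sum, so that a randomly initialized two-layer network can be antisymmetrized in polynomial time. We prove that for lattice fermions the same problem is cryptographically hard. Suppose that the $n$ particles have at most $n^{2-\epsilon}$ sites available. Then a polynomial-size circuit that approximates a wide antisymmetrized network slightly better than the zero function does, on an inverse-polynomial fraction of Xavier or He initializations, breaks learning with errors. This holds for every rough activation function. It shows, from a worst-case assumption, that a fermionic sign problem is hard on average even at constant relative error. The exponent $2$ is sharp. We also determine the size of the cancellations up to polynomial factors, and show that in the hard regime the wave function is still close to a sum of polynomially many Slater determinants. The difficulty lies in finding them.
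\end{abstract}

\noindent\textbf{Keywords:} Fermions, Sign problem, Neural quantum states, Average-case hardness.

\section{Introduction}

The wave function of a system of fermions changes sign when two particles are exchanged. Computations with fermions therefore involve sums whose positive and negative parts almost cancel. This \emph{sign problem} has long limited simulations of lattice models of electrons \cite{Loh}, and it has no efficient generic solution unless NP-hard problems are tractable \cite{TW}. That statement concerns specially constructed instances. It leaves open whether the cancellations are an obstacle for a typical instance, when only a crude approximation is wanted.

Neural networks are now a standard way to parameterize fermionic wave functions, on lattices and in the continuum \cite{LC,Pfau,Hermann}. The most direct way to make a network antisymmetric is to sum it, with signs, over all $n!$ orderings of the particles. A layer of this kind gives very accurate energies for small systems \cite{LGL}. Abrahamsen and Lin \cite{AL} found that its factorial cost can be avoided. For a two-layer network with standard random weights, a rough activation function and a Gaussian envelope, the cancellations cost only a polynomial factor, and a quadrature over Slater determinants evaluates the sum in polynomial time. They proposed this layer as a building block for larger architectures and asked how far the algorithm generalizes.

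In this paper we show that the sign problem of this layer can be a true computational obstruction. We keep the network, the activation function and the initialization of \cite{AL}, and place the particles on a lattice $\Omega$. The problem is then governed by the parameter $\Lambda=n^2/|\Omega|$. For wide networks, the antisymmetrized function has magnitude $e^{-\Theta(\Lambda)}$ and can be evaluated at cost $e^{O(\Lambda)}$, both up to polynomial factors. Our main result (Theorem~\ref{thm:hard}) is that any method of evaluating it, to any non-trivial accuracy, solves the learning with errors (LWE) problem in dimension of order $\Lambda/\log n$. Under the standard LWE assumption there is thus a transition from hard to easy at $|\Omega|=n^{2+o(1)}$. Every fixed filling fraction below one lies on the hard side. It also follows that the guarantee of \cite{AL} is lost in the continuum if one fixed layer of step functions is put in front of the network (Corollary~\ref{cor:gauss}).

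The mechanism is visible in the Fourier series of the activation function. Antisymmetrizing its $j$th term gives a Slater determinant of plane waves, whose momenta are $j$ times the rescaled weights. Two nearby momenta almost annihilate the determinant. In the continuum, increasing $j$ pulls the momenta apart. On a lattice the momenta lie on a torus, so increasing $j$ only draws them again, and a typical draw has about $\Lambda$ near-collisions. Among exponentially many draws, a few have far fewer. A rough activation function suppresses frequency $j$ only by a power of $j$, and we prove that these rare \emph{resonant} frequencies dominate the series. An algorithm that evaluates the network must therefore notice which neurons have a strong resonance. LWE samples allow us to plant a resonance without knowing its frequency.

\subsection{Related work}

The closest works are \cite{AL} and its companion \cite{ALBarron}, from which we take the expansion of an antisymmetrized neuron in plane-wave determinants. They contain no computational lower bounds. The hardness result of Troyer and Wiese \cite{TW} is a worst-case result, as is the recent one for finding the closest Slater determinant to a state \cite{PZD}. Average-case hardness is known for Gaussian permanents \cite{AA,BDFH} and for spin glass partition functions \cite{GK}. Those theorems rest on the hardness of $\#\mathrm P$, a weaker assumption than ours, but they require exact evaluation or superpolynomially small relative error. We know of no earlier theorem deriving average-case hardness of a fermionic sign problem at constant relative error from a worst-case assumption.

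LWE and its connection to worst-case lattice problems are due to Regev \cite{Regev}. Assumptions of this type give hardness of learning Gaussian mixtures and periodic neurons \cite{BRST,SZB}, and of search in random perceptron models \cite{VV}. Two steps of our reduction come from this literature: packing a vector secret into one large integer \cite{Regev04,BLPRS}, and rejection sampling on the labels \cite{BRST}. Domination of a random sum by a few terms is familiar from the random energy model \cite{Derrida} and from the discrepancy of random rotations \cite{Kesten}. We also use fractional moments, as in localization theory \cite{AM}, and a comparison between random and planted instances in the spirit of \cite{AC}.

\section{Problem setting}

Fix a dimension $d\ge1$ and constants $0<\nu<1$ and $A\ge2$. We consider $n$ particles on the lattice
\[
\Omega=\{1,\dots,\ell\}^d,\qquad n/\nu\le|\Omega|\le n^A,
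\]
and write $N=nd$ and $\Lambda=n^2/|\Omega|\le n$. A configuration is a point $x=(x_1,\dots,x_n)\in\Omega^n\subset\ZZ^N$. The norm $\|\cdot\|$ is the $L^2$ norm for the uniform probability measure. The explicit antisymmetrization of $f$ is
\[
\AS f(x)=\frac1{\sqrt{n!}}\sum_{\pi\in S_n}(-1)^\pi f(x_{\pi(1)},\dots,x_{\pi(n)}).
\]
We apply it to the two-layer network
\begin{equation}\label{NN}
f_{W,a}(x)=\sum_{i=1}^m a_i\,\tau(w^{(i)}\cdot x),\qquad w^{(i)}\sim\cN\big(0,\tfrac{\tilde c}N I_N\big),\quad a_i\sim\cN\big(0,\tfrac{\tilde c}m\big),
\end{equation}
with independent weights. The Xavier initialization is $\tilde c=1$ and the He initialization is $\tilde c=2$. The width $m$ is always bounded by some polynomial in $n$.

Write $\ee(t)=e^{2\pi\ii t}$ and $\TT=\RR/\ZZ$. For momenta $y=(y_1,\dots,y_n)\in\TT^N$ define the plane-wave determinant and its moments,
\[
\cE_y(x)=\AS[\ee(y\cdot x)]=\frac1{\sqrt{n!}}\det\big(\ee(y_i\cdot x_j)\big)_{ij},\qquad
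\mu_s=\Big(\int_{\TT^N}\|\cE_y\|^s\,dy\Big)^{1/s}.
\]
By orthogonality of characters, $\mu_2^2=\prod_{i<n}(1-i/|\Omega|)$ is the probability that $n$ independent particles occupy distinct sites. It measures the loss of norm caused by the exclusion principle alone.

All statements are for sufficiently large $n$. The constants $C,c>0$ may change from line to line. They depend only on $d,\nu,A,\tau$, and in particular \emph{not on the polynomial that bounds the width}. We write $X\lesssim Y$ for $X\le n^CY$, with a deterministic $C$ also when this appears inside a probability. Exponents written as $O(1)$ may depend on all fixed parameters. A quantity is \emph{negligible} if it is $n^{-\omega(1)}$.

\section{Main results}

We use the notion of roughness from \cite{AL}. Fourier transforms are unitary and are taken in the sense of tempered distributions.

\begin{definition}[Rough activation functions]\label{def:rough}
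A continuous function $\tau:\RR\to\CC$ of polynomial growth is \emph{rough with exponent $k>1$} if there are constants $z_\pm\ne0$ such that, as $\theta\to\pm\infty$, $\widehat\tau$ is a function and $\widehat\tau(\theta)/z_\pm$ lies between two positive multiples of $|\theta|^{-k}$.
\end{definition}

ReLU and leaky ReLU are rough with $k=2$. We fix a rough $\tau$ throughout and put
\[
p=1/k\in(0,1),\qquad\mu=\mu_p .
\]
The first result says that this fractional moment is the size of the antisymmetrized network.

\begin{theorem}[Size of the sign problem on a lattice]\label{thm:size}
Let $m\ge n^C$. With probability $1-o(1)$ over $W$,
\[
n^{-O(1)}\mu^2\le\EE_{a|W}\|\AS f_{W,a}\|^2\le n^{O(1)}\mu^2 .
\]
Moreover $e^{-C\Lambda}\le\mu\le Ce^{-c\Lambda}\mu_2$.
\end{theorem}

At fixed filling the cancellations are therefore exponentially severe, even after dividing out the factor $\mu_2$. To state that they cannot be circumvented we use a very weak notion of approximation.

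\begin{definition}\label{def:gain}
An \emph{evaluator} is a randomized Boolean circuit which reads $(W,a,x)$, with the weights given to any polynomial number of bits, and outputs a number $S_{W,a}(x)$. It has \emph{gain} $\gamma$ if, with probability at least $\gamma$ over $W$,
\begin{equation}\label{gain}
\EE_{a|W}\|S_{W,a}-\AS f_{W,a}\|^2\le(1-\gamma)\,\EE_{a|W}\|\AS f_{W,a}\|^2 .
\end{equation}
The expectation includes the randomness of the circuit.
\end{definition}

The output $S=0$ attains \eqref{gain} with $\gamma=0$. The continuum guarantee of \cite{AL} corresponds to $\gamma=1-o(1)$.

\begin{definition}[Learning with errors]
In $\LWE(\kappa,q)$ one receives independent samples $(\mathbf g,b)\in\ZZ_q^\kappa\times\ZZ_q$ with $\mathbf g$ uniform. In the \emph{null case} $b$ is uniform and independent of $\mathbf g$. In the \emph{structured case} $b=\mathbf g\cdot\mathbf s+\varepsilon \bmod q$, with the same secret $\mathbf s$ in all samples. The entries of $\mathbf s$ and the errors $\varepsilon$ are independent $\cN(0,\kappa^2)$ variables rounded to integers. The \emph{advantage} of a circuit is the difference between its acceptance probabilities in the two cases.
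\end{definition}

By the \emph{LWE assumption} we mean that, for primes $\kappa^2\le q\le\kappa^{O(1)}$, no family of polynomial-size circuits has inverse-polynomial advantage for all large $\kappa$. If it fails, then polynomial-size quantum circuits approximate the length of the shortest nonzero vector in every $\kappa$-dimensional Euclidean lattice within a factor $\kappa^{O(1)}$. This is Regev's theorem \cite{Regev} together with the reduction to short secrets in \cite{ACPS}.

\begin{theorem}[Antisymmetrizing a random network is as hard as LWE]\label{thm:hard}
Let $\Lambda=\omega(\log n)$ and $n^{-O(1)}\le\gamma\le1$. Let $m,q\ge(n/\gamma)^C$ be polynomially bounded, and let $\kappa\le c\Lambda/\log q$. If there is an evaluator of size $T$ and gain $\gamma$, then there is a circuit of size $(nT)^{O(1)}$ that solves $\LWE(\kappa,q)$ with advantage at least $(\gamma/n)^C$.

In particular, if $|\Omega|\le n^{2-\epsilon}$ for a fixed $\epsilon>0$, then under the LWE assumption no polynomial-size evaluator has gain $\gamma$ at these widths.
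\end{theorem}

The next result shows that the exponent $2$ is sharp. It also shows that the hardness is not caused by the lack of a short formula.

\begin{theorem}[Matching algorithm and short representation]\label{thm:alg}
Let $m\ge n^C$ and $\epsilon\ge n^{-O(1)}$. With probability $1-o(1)$ over $W$, the bound
\[
\EE_{a|W}\|S_{W,a}-\AS f_{W,a}\|^2\le\epsilon\,\EE_{a|W}\|\AS f_{W,a}\|^2
\]
is attained by each of the following:
\begin{enumerate}
\item an explicit sum \eqref{trunc} of $n^{O(1)}e^{O(\Lambda)}$ Slater determinants, which gives a polynomial-size evaluator when $|\Omega|\ge n^2/\log n$;
\item a sum of $n^{O(1)}$ Slater determinants, selected depending on $W$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:hard} has consequences for narrow networks and for the continuum. Let $Q:\RR\to\{1,\dots,\ell\}$ be the staircase function with unit steps at the $\ell$-quantiles of $\cN(0,1)$, applied to each coordinate. Then $f_{W,a}\circ Q$ is a three-layer network on $\RR^N$ whose first layer is fixed and consists of Heaviside units.

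\begin{corollary}\label{cor:gauss}
Assume the LWE assumption, and let $|\Omega|\le n^{2-\epsilon}$ for a fixed $\epsilon>0$.
\begin{enumerate}
\item For any width, including $m=1$, no polynomial-size evaluator attains \eqref{gain} with $\gamma=1/2$ with probability $1-n^{-C}$ over $W$.
\item For $m$ and $\gamma$ as in Theorem~\ref{thm:hard}, no polynomial-size evaluator for $\AS(f_{W,a}\circ Q)$ has gain $\gamma$ in the norm given by the Gaussian envelope $\cN(0,I_N)$.
\end{enumerate}
\end{corollary}

\begin{remark}
Suppose that LWE with polynomial modulus requires circuits of size exponential in $\kappa$. For $|\Omega|\le n^{2-\epsilon}$, Theorem~\ref{thm:hard} then shows that $\log T$ is at least of order $\Lambda/\log n$. Theorem~\ref{thm:alg} is then optimal up to a logarithm in the exponent.
\end{remark}

\section{Reduction and generic weights}

Let $\psi_w=\AS[\tau(w\cdot x)]$ be an antisymmetrized neuron. As in \cite{AL}, independence of the $a_i$ gives
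\begin{equation}\label{single}
\EE_{a|W}\|\AS f_{W,a}\|^2=\frac{\tilde c}m\sum_{i=1}^m\|\psi_{w^{(i)}}\|^2 .
\end{equation}
From now on $w$ has the law of a row of $W$. We call $w$ \emph{typical} if $\|w\|_\infty\le1$, which fails with probability at most $e^{-cn}$. Put
\[
B=8N\ell,\qquad v=w/B,
\]
and use the same convention for $v'$ and $v^{(i)}$. If $\|w\|_\infty\le2$, then $|w\cdot x|\le B/4$ on $\Omega^n$.

Fix a smooth function $\chi$ supported in $(-\frac12,\frac12)$ and equal to $1$ on $[-\frac14,\frac14]$. Fix also a smooth even function $\varphi\not\equiv0$ supported in $[-1,1]$ with $\widehat\varphi\ge0$. Roughness enters only through the following lemma, which is proved in Appendix~\ref{app:act}.

\begin{lemma}\label{lem:act}
\leavevmode
\begin{enumerate}
\item There are coefficients $|c_j|\lesssim(1+|j|)^{-k}$ such that $\tau(z)=\sum_{j\in\ZZ}c_j\ee(jz/B)$ for $|z|\le B/4$.
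\item For $\theta\ge B$, the function
\begin{equation}\label{window}
\phi_\theta(z)=\theta^k\int\tau(z+b)\,e^{-\ii\theta(z+b)}\varphi(b)\,db
\end{equation}
satisfies $|\phi_\theta(0)|\ge c$. Its derivative of each order $s\ge0$ is bounded on $[-B,B]$ by a constant $C_s$ independent of $n$ and $\theta$.
\end{enumerate}
\end{lemma}

For $\|w\|_\infty\le2$ the first part gives
\begin{equation}\label{series}
\psi_w=\sum_{j\in\ZZ}c_j\,\cE_{jv},\qquad\|\psi_w\|\le Y(w):=\sum_{j\in\ZZ}|c_j|\,\|\cE_{jv}\| .
\end{equation}
The exponent $p$ is chosen so that $|c_j|^p\lesssim1/(1+|j|)$. In a $p$th moment estimate, every dyadic range of frequencies then has the same weight.

Section~\ref{sec:det} studies the terms of \eqref{series}. Section~\ref{sec:tail} shows that $\|\psi_w\|$ has a power-law tail which matches the $p$th moment bound up to a fixed polynomial factor. In Section~\ref{sec:hard} this match lets us pass from random weights to planted ones.

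\section{Properties of plane-wave determinants}\label{sec:det}

For $u\in\TT^d$ let $\ee_u$ be the unit vector $\ee(u\,\cdot\,)$ in $L^2(\Omega)$. The squared norm of a Slater determinant is the Gram determinant of its orbitals, so
\begin{equation}\label{gram}
\|\cE_y\|=\prod_{i=1}^n\dist\big(\ee_{y_i},\operatorname{span}(\ee_{y_1},\dots,\ee_{y_{i-1}})\big)\le1 .
\end{equation}
Hence $\mu^p\ge\mu_2^2\ge e^{-C\Lambda}$, and
\begin{equation}\label{mulower}
\mu\ge e^{-C\Lambda}\ge e^{-Cn}.
\end{equation}
Adding the same $u$ to all momenta multiplies $\cE_y$ by a function of modulus one, and leaves its norm unchanged. Unless stated otherwise, $y$ is uniform on $\TT^N$.

\subsection{Fractional moments}

The first lemma says that each moment of $\|\cE_y\|$ comes from exponentially rare momenta.

\begin{lemma}\label{lem:gap}
For fixed $0<s<s'\le2$ we have $\mu_s\le Ce^{-c\Lambda}\mu_{s'}$, with constants depending also on $s,s'$.
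\end{lemma}

\begin{proof}
Let $\eta\in(0,1)$ be a small constant, and split $\TT^d$ into $H=\lceil\ell/\eta\rceil^d$ equal boxes. Let $Z$ be the number of boxes containing at least two of the $y_i$, and let $r=\lceil n^2/(32H)\rceil$.

If the number of points were Poisson with mean $n/2$, then $Z$ would be binomial with mean at least $H\cdot\frac12e^{-1/2}(n/2H)^2\ge n^2/(14H)$. The Poisson variable exceeds $n$ with probability at most $e^{-cn}$, and $Z$ cannot decrease when points are added. The Chernoff bound gives
\[
\PP(Z<r)\le Ce^{-c\Lambda}.
\]

Now let $\PP_s$ be the law with density $\|\cE_y\|^s/\mu_s^s$. By \eqref{gram}, the conditional density of $y_i$ given the other momenta is proportional to $\dist(\ee_{y_i},U)^s$, where $U$ is the span of the other orbitals. Parseval's identity gives $\int|\langle\ee_u,g\rangle|^2du=\|g\|^2/|\Omega|$, so
\[
\int\dist(\ee_u,U)^s\,du\ge\int\dist(\ee_u,U)^2\,du=1-\frac{\dim U}{|\Omega|}\ge1-\nu .
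\]
If $y_i$ is in the box of $y_j$, then $\dist(\ee_{y_i},U)\le\|\ee_{y_i}-\ee_{y_j}\|\le2\pi d\eta$. This event therefore has conditional probability at most $\beta/H$, where $\beta=(2\pi d\eta)^s/(1-\nu)$. For disjoint pairs of indices these bounds multiply, by integrating out one member of each pair in turn. There are at most $(n^2/2)^r/r!$ sets of $r$ disjoint pairs, so
\[
\PP_s(Z\ge r)\le\Big(\frac{e\beta n^2}{2Hr}\Big)^r\le(16e\beta)^r\le\frac12
\]
if $\eta$ is small enough. By H\"older's inequality,
\[
\tfrac12\mu_s^s\le\EE\big[\|\cE_y\|^s;\,Z<r\big]\le\mu_{s'}^s\,\PP(Z<r)^{1-s/s'} .\qedhere
\]
\end{proof}

For small $j$ the momenta $jv$ are far from uniform. The next lemma handles all $j$ at once.

\begin{lemma}\label{lem:uniform}
Let $0<s\le2$. If $y_1,\dots,y_n$ are independent with any common law on $\TT^d$, then $\EE\|\cE_y\|^s\le\mu_s^s$. In particular $\EE\|\cE_{jv}\|^s\le\mu_s^s$ for every $j\in\ZZ$.
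\end{lemma}

\begin{proof}
We use a theorem of Anari, Liu, Oveis Gharan and Vinzant \cite[Corollary 1.8]{ALOV}: for a real positive semidefinite matrix $G$ and $0<\alpha\le1$, the polynomial
\[
F(\xi)=\sum_{|S|=n}\det(G_S)^\alpha\prod_{u\in S}\xi_u
\]
is log-concave on the nonnegative orthant. It is stated there at the all-ones vector. Other points follow by rescaling the rows and columns of $G$, and by continuity.

Suppose first that the common law $\xi$ is supported on the subgroup $(M^{-1}\ZZ/\ZZ)^d$, and let $G$ be the Gram matrix of the corresponding orbitals. Moving the origin to the center of $\Omega$ multiplies each orbital by a phase and makes $G$ real, without changing its principal minors. With $\alpha=s/2$ we have $\EE\|\cE_y\|^s=n!\,F(\xi)$. This is invariant under translations of $\xi$. The average of all translates is the uniform law on the subgroup, so by log-concavity that law maximizes $F$. For a general law, round the momenta to the subgroup and let $M\to\infty$, using the continuity of $\cE_y$.
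\end{proof}

\subsection{Stability and decorrelation}

Since $\mu$ is exponentially small, we need continuity estimates relative to $\mu$. Let
\[
\osc_\delta(y)=\sup_{\|h\|_\infty\le\delta}\|\cE_{y+h}-\cE_y\| .
\]
We use the inequality $(\sum t_i)^p\le\sum t_i^p$ for $t_i\ge0$ without further comment.

\begin{lemma}\label{lem:osc}
If $\delta\le n^{-C}$, then $\EE\,\osc_\delta(y)^p\lesssim\delta^p\mu^p$.
\end{lemma}

\begin{proof}
A vector-valued trigonometric polynomial $P$ with frequencies in $\{1,\dots,\ell\}$ satisfies
\[
P'(t)=\sum_{r=0}^{\ell-1}b_rP(t+r/\ell),\qquad b_r=\frac1\ell\sum_{z=1}^\ell2\pi\ii z\,\ee(-zr/\ell),\qquad|b_r|\le2\pi\ell .
\]
The function $y\mapsto\cE_y$ and its derivatives have this form in each coordinate. By translation invariance, $\EE\|\partial_y^\alpha\cE_y\|^p\le L^{|\alpha|}\mu^p$ for every multi-index $\alpha$, where $L=2\pi\ell^2$. If $NL\delta^p\le1/2$, the Taylor series gives
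\[
\EE\,\osc_\delta(y)^p\le\mu^p\sum_{\alpha\ne0}(L\delta^p)^{|\alpha|}=\mu^p\big((1-L\delta^p)^{-N}-1\big)\le2NL\delta^p\mu^p .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:pair}
There is an integer $D\le n^C$ with the following property. Suppose that $|rj+r'j'|\ge D$ for all integer pairs $(r,r')\ne(0,0)$ with $|r|,|r'|\le D$. Then
\[
\EE\,\|\cE_{jv}\|^p\|\cE_{j'v}\|^p\le C\mu^{2p}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:osc} we can choose $\delta=n^{-C}$ so that $g(y)=\|\cE_y\|^p+\osc_\delta(y)^p$ has mean at most $2\mu^p$. Let $D=\lceil NB/\delta\rceil$. Let $\xi,\xi'\in\TT^N$ have independent coordinates whose density is the Fej\'er kernel of degree $D$. This density is at most $1/(4Dt^2)$ for $|t|\le1/2$. So with probability at least $1/2$ all $2N$ coordinates have absolute value at most $\delta$, and
\[
\EE\,\|\cE_{jv}\|^p\|\cE_{j'v}\|^p\le2\,\EE\,g(jv+\xi)\,g(j'v+\xi').
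\]
The $N$ coordinate pairs of $(jv+\xi,j'v+\xi')$ are independent. The density of each pair is a trigonometric polynomial of degree $D$ in each variable. Its coefficient at $(r,r')\ne(0,0)$ is at most
\[
\exp\Big(-\frac{2\pi^2\tilde c\,(rj+r'j')^2}{NB^2}\Big)\le e^{-N}.
\]
Each pair thus has density at most $1+1/N$, and the last expectation is at most $e(2\mu^p)^2$.
\end{proof}

\section{The heavy tail of a single neuron}\label{sec:tail}

Let $J_1=2^{n^2}$. By Lemma~\ref{lem:act} and \eqref{mulower},
\begin{equation}\label{UV}
\sum_{|j|>J_1}|c_j|\le e^{-n}\mu .
\end{equation}
Since $\sum_{|j|\le J_1}|c_j|^p\lesssim1$, Lemma~\ref{lem:uniform} and Markov's inequality give
\begin{equation}\label{upper}
\EE\sum_{|j|\le J_1}|c_j|^p\|\cE_{jv}\|^p\lesssim\mu^p,\qquad\EE\,Y(w)^p\lesssim\mu^p,\qquad\PP\big(Y(w)\ge R^k\mu\big)\lesssim\frac1R
\end{equation}
for all $R>0$. This section proves the reverse of the last bound.

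\begin{proposition}\label{prop:tail}
There is a constant $c_0>0$ such that, for polynomially bounded $R$ with $1\le R\le e^{c_0\Lambda}$,
\[
\PP\big(\|\psi_w\|\gtrsim R^k\mu\big)\gtrsim\frac1R .
\]
The implied exponents do not depend on $R$.
\end{proposition}

We first choose the size of a resonant determinant. At least half of $\mu^p=\EE\|\cE_y\|^p$ comes from values of $\|\cE_y\|^p$ in $[\mu^p/2,1]$. By \eqref{mulower} this range is covered by $O(n)$ dyadic intervals. So there is a level $\lambda$ such that
\begin{equation}\label{level}
\PP(\|\cE_y\|\ge\lambda)\gtrsim\rho,\qquad\text{where }\rho:=(\mu/\lambda)^p .
\end{equation}
Markov's inequality and Lemma~\ref{lem:gap} give $\rho\lesssim(\mu_{p/2}/\lambda)^{p/2}\le Ce^{-c\Lambda}\rho^{1/2}$. Hence, for a constant $c_0>0$,
\begin{equation}\label{rho}
\rho\lesssim e^{-c_0\Lambda}.
\end{equation}
Call a random function $g$ \emph{small} if $\EE\|g\|^p\le n^{-\omega(1)}\mu^p$. A small function satisfies $\PP(\|g\|\gtrsim\lambda)\le n^{-\omega(1)}\rho$.

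\subsection{Localizing a determinant to a slab}

The network has no biases. For ReLU, the high frequencies of a neuron are therefore concentrated near the hyperplane $w\cdot x=0$. We must show that a large determinant often stays large when the plane wave is cut off to a neighborhood of this hyperplane.

Fix an integer $j\ge B^2$ and let $\theta=2\pi j/B$. Expand $\phi_\theta(z)\chi(z/B)=\sum_r\alpha_r\ee(rz/B)$ on $[-B/2,B/2]$. By Lemma~\ref{lem:act} and integration by parts, $|\alpha_r|\le C_s(1+|r|/B)^{-s}$ for every $s$. So $\sum_{|r|>B^2}|\alpha_r|^p$ is negligible. Define
\[
\tilde\phi(z)=\sum_{|r|\le B^2}\alpha_r\ee(rz/B),\qquad
V_j(w,y)=\AS\big[\tilde\phi(w\cdot x)\,\ee(y\cdot x)\big]=\sum_{|r|\le B^2}\alpha_r\,\cE_{y+rv}.
\]
The truncation changes each fixed derivative by a negligible amount. Thus $\tilde\phi$ has bounded derivatives of every order, and $|\tilde\phi|\ge c$ on $[-c,c]$. All bounds here and below are uniform in $j$.

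\begin{lemma}\label{lem:slab}
For independent $w$ and $y$,
\[
\PP\big(\|w\|_\infty\le\tfrac34,\ \|V_j(w,y)\|\gtrsim\lambda\big)\gtrsim\rho .
\]
\end{lemma}

\begin{proof}
We cover a square by strips through the origin and use the rotation invariance of the Gaussian. Write $z_t=z\cos t+z'\sin t$. Let $t$ range over $O(B)$ equally spaced angles, chosen so that every $(z,z')\in[-B/2,B/2]^2$ has $|z_t|\le c$ for some $t$. On this square define
\[
g_t(z,z')=\chi(z/B)\,\chi(z'/B)\,\frac{\overline{\tilde\phi(z_t)}}{\sum_{t'}|\tilde\phi(z_{t'})|^2}.
\]
The denominator is at least $c^2$, and $\sum_tg_t\tilde\phi(z_t)=1$ on $[-B/4,B/4]^2$. The derivatives of $g_t$ of order $s$ are at most $C_sB^s$. Its Fourier coefficients with period $B$ therefore satisfy
\[
|\beta_{t,r,r'}|\le C_s\big(1+(|r|+|r'|)/B^2\big)^{-s}.
\]

Let $w'$ be an independent copy of $w$, and let $w_t=w\cos t+w'\sin t$. Suppose $\|w\|_\infty,\|w'\|_\infty\le1/2$, so that $\|w_t\|_\infty\le3/4$. Multiply $\ee(y\cdot x)$ by the partition of unity evaluated at $(w\cdot x,w'\cdot x)$, and antisymmetrize:
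\begin{equation}\label{strips}
\cE_y=\sum_{t,r,r'}\beta_{t,r,r'}\,V_j(w_t,\,y+rv+r'v').
\end{equation}
Each pair $(w_t,y+rv+r'v')$ has the law of $(w,y)$, and $\EE\|V_j(w,y)\|^p\lesssim\mu^p$. So the sum of the terms with $|r|+|r'|>B^3$ is small.

By \eqref{level} and independence, with probability $\gtrsim\rho$ we have both $\|\cE_y\|\ge\lambda$ and $\|w\|_\infty,\|w'\|_\infty\le1/2$. We may also require that the small part of \eqref{strips} has norm at most $\lambda/2$. One of the remaining $O(B^7)$ terms then has $\|V_j\|\gtrsim\lambda$. A union bound over these terms proves the lemma.
\end{proof}

We now replace the independent momenta $y$ by the actual momenta $jv$.

\begin{lemma}\label{lem:event}
There are constants $C_1,C_2$ such that for $j\ge n^{C_2}$ the event
\[
A_j=\big\{w\text{ is typical and }\|V_j(w,jv)\|\ge n^{-C_1}\lambda\big\}
\]
has probability $\gtrsim\rho$.
\end{lemma}

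\begin{proof}
Tile $\RR^N$ by half-open cubes of side $B/j$. Given independent $w$ and $y$, let $w^*$ be the unique point in the cube of $w$ with $jw^*/B=y$ in $\TT^N$. Given the cube, $w^*$ is uniform in it. If $C_2$ is large, the density of $w^*$ on the set of typical vectors is therefore at most twice the Gaussian density. With $\delta=B^2/j$,
\[
\|V_j(w^*,y)-V_j(w,y)\|\le\sum_{|r|\le B^2}|\alpha_r|\,\osc_\delta(y+rv).
\]
By Lemma~\ref{lem:osc} the right side has $p$th moment $\lesssim j^{-p}\mu^p$. It exceeds half the threshold in Lemma~\ref{lem:slab} with probability $\lesssim j^{-p}\rho$. For large $C_2$ this is at most half the probability in that lemma. Hence $\PP(w^*\in A_j)\gtrsim\rho$, and the density bound gives the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tail}}

\emph{Some frequency is resonant.} Let $K=\lceil1/(\rho R)\rceil$. By \eqref{rho} we have $\rho R\lesssim1$, so
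\[
1/R\le K\rho\lesssim1/R .
\]
Let $J=\lceil n^C\rceil K$ with $C$ large. Choose a set $F$ of $K$ integers in $[J,2J]$ such that
\[
|rj+r'j'|\ge3DB^2\qquad\text{for distinct }j,j'\in F\text{ and }0<\max(|r|,|r'|)\le D .
\]
This can be done greedily, because each chosen integer rules out $O(D^3B^2)$ others.

On $A_j$ we have $\|\cE_{(j+r)v}\|\gtrsim\lambda$ for some $|r|\le B^2$. Two distinct elements of $F$, each shifted by at most $B^2$, satisfy the hypothesis of Lemma~\ref{lem:pair}. Markov's inequality with Lemmas~\ref{lem:uniform} and~\ref{lem:pair} gives $\PP(A_j)\lesssim\rho$ and $\PP(A_j\cap A_{j'})\lesssim\rho^2$. By Lemma~\ref{lem:event} and the second moment inequality,
\begin{equation}\label{union}
\PP\Big(\bigcup_{j\in F}A_j\Big)\gtrsim\frac{(K\rho)^2}{K\rho+(K\rho)^2}\ge\frac1{2R}.
\end{equation}

\emph{The other frequencies do not cancel it.} Let $\one\in\RR^N$ be the all-ones vector. The function $X(x)=\one\cdot x$ is symmetric and takes values in $[N,N\ell]$. Shifting $w$ by $u\one$ thus acts as a bias $b=uX$. Substituting this in \eqref{window}, with $\theta=2\pi j/B$, gives the pointwise identity
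\begin{equation}\label{extract}
\AS\big[\phi_\theta(w\cdot x)\,\ee(jv\cdot x)\big]=\theta^kX\int_{|u|\le1/N}\psi_{w+u\one}\;e^{-\ii\theta uX}\varphi(uX)\,du .
\end{equation}
For typical $w$ the left side equals $V_j(w,jv)+\sum_{|r|>B^2}\alpha_r\cE_{(j+r)v}$. The last sum is small by Lemma~\ref{lem:uniform}. The probability that its norm exceeds $n^{-C_1}\lambda/2$ for some $j\in F$ is at most $n^{-\omega(1)}K\rho\le n^{-\omega(1)}/R$. By \eqref{union} and \eqref{extract}, with probability $\gtrsim1/R$ the vector $w$ is typical and
\begin{equation}\label{avg}
\int_{|u|\le1/N}\|\psi_{w+u\one}\|\,du\gtrsim\lambda J^{-k}\gtrsim\lambda(\rho R)^k=R^k\mu .
\end{equation}

We may impose two more conditions and keep probability $\gtrsim1/R$. By \eqref{upper} we can require $Y(w)\le n^CR^k\mu$ with $C$ large. We can also require $|w\cdot\one|\le\log n$, which fails with negligible probability. The integrand in \eqref{avg} is then at most $Y(w+u\one)=Y(w)\lesssim R^k\mu$. So it is $\gtrsim R^k\mu$ on a set of $u$ of measure $\gtrsim1$. By Fubini's theorem there is a fixed $|u|\le1/N$ with
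\[
\PP\big(|w\cdot\one|\le\log n,\ \|\psi_{w+u\one}\|\gtrsim R^k\mu\big)\gtrsim1/R .
\]
When $|w\cdot\one|\le\log n$, the Gaussian density at $w+u\one$ is at least $e^{-1/2}/n$ times the density at $w$. A change of variables completes the proof.\qed

\section{Proof of Theorem~\ref{thm:size}}

The bounds on $\mu$ are \eqref{mulower} and Lemma~\ref{lem:gap}. With probability $1-o(1)$ all rows of $W$ are typical, and by \eqref{upper} they satisfy $\sum_iY(w^{(i)})^p\lesssim m\mu^p$. With \eqref{single} and \eqref{series} this proves the upper bound, for every polynomial width.

For the lower bound, apply Proposition~\ref{prop:tail} to the $m$ independent rows. If $m\ge n^{C}R$ with $C$ large, then with probability at least $1-e^{-n}$ some row has $\|\psi_{w^{(i)}}\|\gtrsim R^k\mu$. The choice $R=1$ proves the theorem.\qed

\medskip
When $\Lambda=\omega(\log n)$ we may instead take $R=m/n^C$. Then, with probability at least $1-e^{-n}$,
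\begin{equation}\label{max}
\max_i\|\psi_{w^{(i)}}\|^p\gtrsim m\,\mu^p .
\end{equation}
The exponent hidden in \eqref{max} does not depend on the width. This is what the next section uses.

\section{Proof of Theorem~\ref{thm:hard}}\label{sec:hard}

We turn the evaluator into a test that accepts a random weight vector with probability at most $1/m$. We show that it accepts a vector with a planted resonance with probability $(\gamma/n)^C$, and then produce such vectors from LWE samples. Continuous random variables are simulated to polynomially many bits. This changes the acceptance probabilities by a negligible amount.

\subsection{From an evaluator to a test}

\begin{lemma}\label{lem:select}
There is a randomized procedure which, given $(W,x)$, makes $O(m/\gamma)$ calls to the evaluator and outputs at most one index, with the following property. Let $h_i(W,x)$ be the probability that it outputs $i$. If $W$ satisfies \eqref{gain}, then
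\[
\sum_{i=1}^m\big\|h_i(W,\cdot)^{1/2}\,\psi_{w^{(i)}}\big\|\ge\sqrt{\gamma/2}\,\max_i\|\psi_{w^{(i)}}\| .
\]
\end{lemma}

\begin{proof}
Let $\Psi(x)=(\psi_{w^{(i)}}(x))_i\in\CC^m$, so that $\AS f_{W,a}=a\cdot\Psi$. Let $G$ be the event $|a|^2\le2\tilde c$, and let $\sigma^2=\EE[a_1^21_G]\ge(1-e^{-cm})\tilde c/m$. The variables $a_i1_G/\sigma$ are orthonormal. Draw $a$ and put
\[
U(x)=\sigma^{-2}\,1_G\,S_{W,a}(x)\,a .
\]
Then $\EE U-\Psi=\sigma^{-2}\EE[1_G(S_{W,a}-\AS f_{W,a})a]$. Bessel's inequality and \eqref{gain} give
\[
\|\EE U-\Psi\|^2\le(1-\gamma)\frac{\tilde c}{m\sigma^2}\|\Psi\|^2\le\Big(1-\frac{3\gamma}4\Big)\|\Psi\|^2 .
\]
Also $\EE\|S_{W,a}\|^2\le4\tilde c\|\Psi\|^2/m$, so $\EE\|U\|^2\le9m\|\Psi\|^2$. The average $\bar U$ of $\lceil36m/\gamma\rceil$ independent copies therefore satisfies $\EE\|\bar U-\Psi\|^2\le(1-\gamma/2)\|\Psi\|^2$.

Output $i$ with probability $t_i^2$, where $t_i=|\bar U_i(x)|/|\bar U(x)|$, and $t_i=0$ if $\bar U(x)=0$. Projecting $\Psi(x)$ on the line through $\bar U(x)$ shows that
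\[
|\bar U(x)-\Psi(x)|^2\ge|\Psi(x)|^2-\Big(\sum_it_i|\Psi_i(x)|\Big)^2 .
\]
Hence $\EE\big\|\sum_it_i|\Psi_i|\big\|^2\ge\frac\gamma2\|\Psi\|^2$. Since $h_i=\EE t_i^2$, Minkowski's inequality gives the claim.
\end{proof}

The \emph{test} receives $(w,x)$. It inserts $w$ as row $i$ of $W$ for a uniformly random $i$, and draws the other rows from the initialization. It accepts if the procedure of Lemma~\ref{lem:select} outputs $i$. Its acceptance probability is
\[
h(w,x)=\frac1m\sum_i\EE\big[h_i(W,x)\,\big|\,w^{(i)}=w\big].
\]
Since $\sum_ih_i\le1$,
\begin{equation}\label{null}
\EE_w\,h(w,x)\le1/m\qquad\text{for every }x .
\end{equation}

\subsection{The test detects a planted resonance}

Write $|\cdot|_\TT$ for the distance to the nearest integer. Given $\Delta>0$, $j\in\ZZ$ and $y\in\TT^N$, the \emph{planted law} $P_{j,y}$ is the law of $w$ conditioned on $|jv_r-y_r|_\TT\le\Delta$ for all scalar coordinates $r=1,\dots,N$.

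\begin{lemma}\label{lem:plant}
There exist $\Delta=(\gamma/n)^C$, an integer $J$ with $e^{c\Lambda}\le J\le J_1$, a set $I$ equal to $\{J,\dots,2J-1\}$ or its negative, and points $y\in\TT^N$ and $x\in\Omega^n$ such that
\[
\EE_{j\in I}\,\EE_{w\sim P_{j,y}}\,h(w,x)\ge(\gamma/n)^C .
\]
\end{lemma}

\begin{proof}
\emph{Low frequencies do not contribute.} By Lemma~\ref{lem:gap} there is $c_1>0$ with $\mu_{p/2}^{p/2}\le Ce^{-2c_1\Lambda}\mu^{p/2}$. Let $J_0=\lceil e^{c_1\Lambda}\rceil$ and $Y_0(w)=\sum_{|j|<J_0}|c_j|\|\cE_{jv}\|$. By Lemma~\ref{lem:uniform},
\[
\EE\,Y_0(w)^{p/2}\lesssim J_0\,\mu_{p/2}^{p/2}\lesssim e^{-c_1\Lambda}\mu^{p/2}.
\]
As $\Lambda=\omega(\log n)$, we have $Y_0(w)\le n^{-\omega(1)}\mu$ except with negligible probability.

\emph{Choice of $I$.} With probability at least $\gamma/2$, the matrix $W$ satisfies \eqref{gain} and \eqref{max}, and all its rows are typical and satisfy this bound on $Y_0$. For such $W$, Lemma~\ref{lem:select} gives $\sum_i\|h_i^{1/2}\psi_{w^{(i)}}\|^p\gtrsim\gamma m\mu^p$. Insert the series \eqref{series}. Since $h_i\le1$, the bound on $Y_0$ and \eqref{UV} allow us to discard the frequencies $|j|<J_0$ and $|j|>J_1$. Taking expectations and dividing by $m$,
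\[
\sum_{J_0\le|j|\le J_1}|c_j|^p\cdot\frac1m\sum_i\EE\big\|h_i^{1/2}\cE_{jv^{(i)}}\big\|^p\gtrsim\gamma^2\mu^p .
\]
The map $h\mapsto\|h^{1/2}\cE\|^p$ is concave. By Jensen's inequality the inner average is at most $\EE_w\|h(w,\cdot)^{1/2}\cE_{jv}\|^p$. The frequencies are covered by $O(n^2)$ dyadic blocks, and $|c_j|^p\lesssim1/|j|$. So for one block $I$,
\begin{equation}\label{block}
\EE_{j\in I}\,\EE_w\big\|h(w,\cdot)^{1/2}\cE_{jv}\big\|^p\ge\beta\mu^p,\qquad\beta=\gamma^2n^{-C}.
\end{equation}

\emph{Choice of $y$ and $x$.} Since $|j|\ge J_0=n^{\omega(1)}$, each coordinate of $jv$ has a density on $\TT$ between $1-1/N$ and $1+1/N$. Let $y=jv+\xi$ with $\xi$ uniform on $[-\Delta,\Delta]^N$. For each $j\in I$ the density of $y$ is at most $3$, and the law of $w$ given $y$ is $P_{j,y}$. Moreover
\[
\|h^{1/2}\cE_{jv}\|^p\le\|h^{1/2}\cE_y\|^p+\osc_\Delta(y)^p .
\]
By Lemma~\ref{lem:osc} we can choose $\Delta=(\gamma/n)^C$ so that $\int\osc_\Delta(y)^p\,dy\le\beta\mu^p/12$. Then \eqref{block} gives
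\[
\int_{\TT^N}\EE_{j\in I}\,\EE_{w\sim P_{j,y}}\big\|h(w,\cdot)^{1/2}\cE_y\big\|^p\,dy\ge\frac\beta4\int_{\TT^N}\|\cE_y\|^p\,dy .
\]
The same inequality holds between the integrands at some $y$ with $\cE_y\ne0$. For this $y$, Jensen's inequality gives
\[
\EE_{j\in I}\,\EE_{w\sim P_{j,y}}\frac{\|h(w,\cdot)^{1/2}\cE_y\|^2}{\|\cE_y\|^2}\ge(\beta/4)^{2k}.
\]
The ratio is the average of $h(w,x)$ over $x$ drawn with probability proportional to $|\cE_y(x)|^2$. Some fixed $x$ does at least as well.
\end{proof}

\subsection{Planting a resonance with LWE samples}

We hard-wire $I$ and $x$ into the circuit, together with $y$ rounded to a vector $\tilde y$ of multiples of $1/q$. We may assume that the entries of $\mathbf s$ and all errors are at most $n^2$ in absolute value. Indeed $\kappa\le n$, so this truncation changes the law of polynomially many samples negligibly.

Draw $j'\in I$ uniformly, once. For a sample $(\mathbf g,b)$ with entries in $\{0,\dots,q-1\}$, draw $\zeta,\zeta'$ uniformly from $[0,1)$ and put
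\[
t=\sum_{i=1}^\kappa g_iq^{-i}+\zeta q^{-\kappa},\qquad z=\frac{b+\zeta'}q+j't\in\TT .
\]
Then $t$ is uniform on $[0,1)$. In the null case the label $z$ is uniform and independent of $t$. In the structured case let
\[
j=j'+\sum_{i=1}^\kappa s_iq^{i-1}.
\]
Since $|q^{i-1}t-g_i/q|_\TT\le1/q$, we have
\begin{equation}\label{label}
|z-jt|_\TT\le\frac{\|\mathbf s\|_1+|\varepsilon|+1}q\le\delta-\frac1q,\qquad\delta:=\frac{3n^3}q .
\end{equation}
The lower bound on $q$ ensures $\delta\le\Delta/(2N)$. The upper bound on $\kappa$ ensures $|j-j'|\le q^\kappa\le\sqrt J$. For each $\mathbf s$, the law of $j$ is therefore within negligible total variation distance of the uniform law on $I$.

Next we give $t$ the right distribution. By rejection sampling on $t$ we obtain the law of $\cN(0,\tilde c/(NB^2))$ modulo $1$. The acceptance probability is $\gtrsim1$. Adding a random integer, drawn from its conditional law given the fractional part, yields a real Gaussian \emph{candidate}, which we still call $t$. These steps preserve \eqref{label} in the structured case and the independence of $z$ in the null case.

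For $r=1,\dots,N$ in turn, let $v_r$ be the first fresh candidate whose label satisfies $|z-\tilde y_r|_\TT\le\Delta+\delta$. Polynomially many samples suffice, except with negligible probability. Run the test on $(w,x)$ with $w=Bv$.

In the null case the selection is independent of the candidates. So $w$ has the law of the initialization, and by \eqref{null} the circuit accepts with probability at most $1/m+n^{-\omega(1)}$.

In the structured case fix $\mathbf s$ and $j\in I$. By \eqref{label}, every candidate with $|jt-y_r|_\TT\le\Delta$ passes, and no candidate with $|jt-y_r|_\TT>\Delta+2\delta$ passes. The density of $v_r$ is thus at least its density under $P_{j,y}$ multiplied by
\[
\frac{\PP(|jt-y_r|_\TT\le\Delta)}{\PP(|jt-y_r|_\TT\le\Delta+2\delta)}\ge\frac{1-1/N}{1+1/N}\cdot\frac\Delta{\Delta+2\delta}\ge\Big(1-\frac1N\Big)^3 .
\]
The coordinates are independent, so the law of $w$ dominates $\frac1{64}P_{j,y}$. By Lemma~\ref{lem:plant} the circuit accepts with probability at least $\frac1{64}(\gamma/n)^C-n^{-\omega(1)}$.

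This constant $C$ does not depend on $m$. Taking a larger constant in the hypothesis $m\ge(n/\gamma)^C$ gives the stated advantage. For the last assertion of the theorem, given $\kappa$ take $n=\lceil\kappa^{2/\epsilon}\rceil$, so that $\Lambda\ge\kappa^2$, and take for $q$ a prime of sufficiently large polynomial size.\qed

\section{Efficient algorithm}

We now prove Theorem~\ref{thm:alg}. With probability $1-o(1)$ all rows are typical and, as in the proof of Theorem~\ref{thm:size}, $\max_i\|\psi_{w^{(i)}}\|\gtrsim\mu$. By the computation in \eqref{single} it suffices to approximate each $\psi_{w^{(i)}}$ within $\epsilon'\mu$, where $\epsilon'=n^{-C}\sqrt{\epsilon/m}$.

The first part is the lattice form of the Fourier truncation in \cite{AL}. Let
\begin{equation}\label{trunc}
S_{W,a}=\sum_{i=1}^ma_i\sum_{|j|\le J}c_j\,\cE_{jv^{(i)}} .
\end{equation}
By \eqref{gram}, the error for each neuron is at most $\sum_{|j|>J}|c_j|\lesssim J^{1-k}$. By \eqref{mulower}, $J=n^{O(1)}e^{O(\Lambda)}$ is enough. The coefficients $c_j$ do not depend on the weights. Each term is an $n\times n$ determinant, and polynomially many bits of precision suffice. For ReLU one can use the Fourier series of the triangle wave, since affine functions antisymmetrize to zero when $n\ge3$:
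\[
\psi_w=-\frac B{2\pi^2}\sum_{j\text{ odd}}\frac{\cE_{jv}}{j^2}.
\]

For the second part let $t_{ij}=|c_j|\|\cE_{jv^{(i)}}\|$. By \eqref{upper}, with probability $1-o(1)$,
\[
\sum_i\sum_{|j|\le J_1}t_{ij}^p\lesssim m\mu^p .
\]
Keep only the terms with $|j|\le J_1$ and $t_{ij}\ge\delta\mu$. There are $\lesssim m\delta^{-p}$ of them. The norms of the other terms with $|j|\le J_1$ sum to $\lesssim m\delta^{1-p}\mu$, and \eqref{UV} bounds the rest. An inverse polynomial $\delta$ makes the total error at most $\epsilon'\mu$.\qed

\section{Conclusion}

A rough activation function tames the sign problem of a wide antisymmetrized layer when space is resolved finely enough that independent particles rarely share a site. On coarser lattices, including those with a fixed filling fraction, the wave function is carried by a few exponentially large frequencies. Under the LWE assumption no efficient algorithm can then correlate with it, although it is close to a short sum of determinants. A layer that precedes the antisymmetrization can therefore change its complexity just by quantizing the inputs.

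Several questions remain. Our strongest statement needs a large polynomial width, and for narrow networks we only exclude algorithms with polynomially small failure probability. The proof uses that sites enter through their coordinates, and it does not cover high-dimensional embeddings of the sites. Finally, the first layer in Corollary~\ref{cor:gauss} is fixed. We have not proved hardness for deep networks in the continuum in which every layer is random.

\appendix

\section{Proof of Lemma~\ref{lem:act}}\label{app:act}

Use a smooth cutoff in frequency to write $\tau=\tau_0+\tau_1$. Here $\widehat\tau_0$ has compact support, and $\widehat\tau_1$ is a function with $|\widehat\tau_1(\theta)|\le C(1+|\theta|)^{-k}$ that equals $\widehat\tau$ for large $|\theta|$. Since $\tau_0$ is the convolution of $\tau$ with a Schwartz function, $|\tau_0^{(s)}(z)|\le C_s(1+|z|)^{g}$ for all $s$, where $g$ is the growth exponent of $\tau$. We will use the inequality
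\begin{equation}\label{peetre}
(1+|\theta+t|)^{-k}\le(1+|\theta|)^{-k}(1+|t|)^k .
\end{equation}

For the first part let $c_j=B^{-1}\int\tau(z)\chi(z/B)\ee(-jz/B)\,dz$. The contribution of $\tau_0$ is $\lesssim(1+|j|)^{-k}$ by $\lceil k\rceil$ integrations by parts. The contribution of $\tau_1$ is $\int\widehat\tau_1(\theta)\widehat\chi(2\pi j-B\theta)\,d\theta$. By \eqref{peetre} its absolute value is at most $C(1+|j|/B)^{-k}\lesssim(1+|j|)^{-k}$. The Fourier series of the continuous function $\tau(z)\chi(z/B)$ thus converges absolutely, and it equals $\tau(z)$ for $|z|\le B/4$.

For the second part write $\phi_\theta(z)=\theta^k\int\tau(t)e^{-\ii\theta t}\varphi(t-z)\,dt$. For $|z|\le B\le\theta$, repeated integration by parts in $t$ shows that $\tau_0$ contributes $O(1/\theta)$ to each derivative in $z$. The contribution of $\tau_1$ is
\[
\theta^k\int\widehat\tau_1(\theta+t)\,\widehat\varphi(t)\,e^{\ii tz}\,dt .
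\]
By \eqref{peetre} its $s$th derivative is at most $C\int(1+|t|)^{k+s}\widehat\varphi(t)\,dt$. At $z=0$ the range $t\ge-\theta/2$ contributes $z_+$ times a real number that is at least $c$, by Definition~\ref{def:rough} and $\widehat\varphi\ge0$. The range $t<-\theta/2$ contributes $o(1)$, because $\widehat\varphi$ decays rapidly.\qed

\section{Proof of Corollary~\ref{cor:gauss}}

For the first part, let $M\le n^C$ be a width that is large enough for Theorem~\ref{thm:hard} with $\gamma=1/2$. Suppose that an evaluator for width $m$ fails with probability at most $1/(2M)$. Replace its output by $\sigma S_{W,\sigma a}$, with a uniformly random sign $\sigma$. This keeps the mean squared error and makes the error centered for fixed $W$ and $x$. Split a network of width $Mm$ into $M$ blocks, rescale the output weights, and add up the estimates for the blocks. Given $W$, the errors are independent and centered, so their mean squares add. All blocks succeed with probability at least $1/2$. We obtain an evaluator of gain $1/2$ at width $Mm$, which contradicts Theorem~\ref{thm:hard}.

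For the second part, $Q$ commutes with permutations, so $\AS(f_{W,a}\circ Q)=(\AS f_{W,a})\circ Q$. It also maps $\cN(0,I_N)$ to the uniform measure on $\Omega^n$. Given an evaluator $S'$ in the continuum and a point $x\in\Omega^n$, draw $x'\sim\cN(0,I_N)$ conditioned on $Q(x')=x$, and output $S'_{W,a}(x')$. Both sides of \eqref{gain} are the same for the two evaluators, so Theorem~\ref{thm:hard} applies.\qed

\end{document}
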